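# The Price of Many Objectives in Blending Two Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

A blending algorithm switches online between a safe and a performant controller, and it may treat every safety requirement as a separate objective. Gohari, Djeumou, Vinod and Topcu score such an algorithm by its Pareto regret and by its maximal loss in individual objectives. We determine how far these scores can be reduced for two controllers and $m$ objectives that are linear in $d$ features. The noise may differ across objectives, and the state may react to past feedback. We assume that $d$ exceeds a universal constant, that $2\le m\le e^d$, and that the horizon satisfies $T\ge d^6$.

Let $\kappa=\min\{\sqrt{m\log m},\,d\}$. We prove that the minimax maximal loss, in excess of that of an expert who knows the model, is $\Theta(\sqrt{\kappa dT\log T})$. Until it saturates, this rate grows polynomially in $m$, although every objective is observed at every stage. The two scores also conflict: the product of the worst-case Pareto regret and the worst-case excess loss is $\Omega(\kappa dT)$. An algorithm, not computationally efficient in general, attains this trade-off within a factor $O(\log T)$, and within a constant factor when $m\le d/2$.

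## 1 Introduction

An autonomous system usually has one task and many ways to be unsafe. Gohari et al. [5] keep these requirements apart by treating the choice between controllers as a contextual bandit with one objective per requirement. They bound the *Pareto regret* of an upper confidence bound (UCB) algorithm, which charges for picking a dominated controller. They also introduce the *maximal loss*, which charges for the largest sacrifice in any single objective. They leave open when the Pareto regret of their algorithm is optimal.

Additional objectives look almost free. The agent observes all of them at every stage, so a union bound suggests a price logarithmic in their number. We show that the price is polynomial when the state reacts to past feedback. The environment can steer the context toward the estimation error of one objective after another, and one badly estimated objective is enough to misjudge the maximal loss.

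We work with two controllers, linear feedback, and noise that may differ across objectives. For large $d$, $2\le m\le e^d$ and $T\ge d^6$, and with $\kappa=\min\{\sqrt{m\log m},d\}$, we make three contributions.

- *Determine the minimax excess maximal loss up to universal constants.* It is $\sqrt{\kappa dT\log T}$. This equals $(m\log m)^{1/4}\sqrt{dT\log T}$ until it saturates at $d\sqrt{T\log T}$.
- *Establish the trade-off between the two scores.* Their worst-case values have product $\Omega(\kappa dT)$, and $\Omega(\kappa dT\log T)$ if $m\le d/2$. A one-parameter family of algorithms attains a product of $O(\kappa dT\log T)$, and its two ends are minimax optimal for the two scores.
- *Identify a regime in which the UCB algorithm cannot be improved.* If $d^2\le m\le T$, its excess loss is optimal up to logarithmic factors. So is its Pareto regret, among algorithms with the same guarantee on the excess loss.

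Section 2 sets up the model, and Section 3 states the results. Sections 4–6 discuss earlier work, open questions and impacts. The proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\|v\|_V^2=v^\top Vv$. An unmarked norm is the Euclidean or operator norm, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Throughout,
$$d\ge d_0,\qquad 2\le m\le e^d,\qquad T\ge d^6, \tag{1}$$
where $d_0$ is a large universal constant. We set
$$D=d\log T,\qquad \kappa=\min\{\sqrt{m\log m},\,d\}.$$

### 2.2 Contextual multi-objective bandits

The controllers are the arms $0$ and $1$. At stage $t\in[T]$, the agent sees contexts $\psi_t(0),\psi_t(1)\in\mathbb R^d$, pulls an arm $x_t$, and receives $y_t\in\mathbb R^m$. Let $\Psi_t=\psi_t(x_t)$. As in [5], the dynamics are unknown and unrestricted. The contexts may thus depend on the unknown coefficients, on past arms and feedback, and on private randomness.

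**Assumption 1 (Linear feedback).** For all $t$ and $i\in[m]$, we have $y_{t,i}=\theta_i\cdot\Psi_t+\eta_{t,i}$, with $\|\theta_i\|\le1$ and $\|\psi_t(x)\|\le1$. Each $\eta_{t,i}$ is $1$-subgaussian conditionally on everything that precedes $y_t$.

The noise term in [5] carries no objective index, but the analysis there uses only the coordinatewise condition above. Our new lower bounds use independent coordinates. We do not claim them when all objectives must share one noise variable.

Let $\mu_{t,x}=(\theta_i\cdot\psi_t(x))_{i\in[m]}$. For two arms, the definitions in [5] take the following form.

**Definition 1.** The Pareto suboptimality gap and the maximal loss of arm $x$ are
$$\Delta_t(x)=\Big(\min_i(\mu_{t,1-x}-\mu_{t,x})_i\Big)_+,\qquad \epsilon_t(x)=\Big(\max_i(\mu_{t,1-x}-\mu_{t,x})_i\Big)_+ .$$

When the objectives conflict, both arms have positive maximal loss. We therefore compare the agent with an expert who knows the model and always takes the smaller loss.

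**Definition 2.** The excess loss of arm $x$ is $\bar\epsilon_t(x)=(\epsilon_t(x)-\epsilon_t(1-x))_+$. The worst-case Pareto regret and excess maximal loss of an algorithm are
$$\mathrm{PR}=\sup\mathbf E\sum_{t\le T}\Delta_t(x_t),\qquad \mathrm{EML}=\sup\mathbf E\sum_{t\le T}\bar\epsilon_t(x_t),$$
where the suprema range over environments satisfying Assumption 1.

If $\Delta_t(x)>0$, then $\epsilon_t(1-x)=0$. Hence $\Delta_t\le\bar\epsilon_t$ and $\mathrm{PR}\le\mathrm{EML}$.

### 2.3 Problem statement

Algorithms may be randomized, and they know $d$, $m$ and $T$.

**Problem 1.** Find the smallest achievable order of $\mathrm{EML}$.

**Problem 2.** Find the pairs $(\mathrm{PR},\mathrm{EML})$ that a single algorithm can achieve.

## 3 Theoretical contributions

We first give an algorithm and then prove lower bounds for all algorithms. A *forecaster* uses the data before stage $t$ to map any context to a prediction. We write $\hat\mu_{t,x}$ and $\hat\nu_{t,x}$ for predictions at $\psi_t(x)$.

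**Lemma 1.** Under Assumption 1 and (1), there are a vector forecaster $\hat\mu$ and a scalar forecaster $\hat\nu$ such that, however the arms are chosen,
$$\mathbf E\sum_t\|\hat\mu_{t,x_t}-\mu_{t,x_t}\|_\infty^2\le C\kappa D,\qquad \mathbf E\sum_t(\hat\nu_{t,x_t}-\theta_1\cdot\Psi_t)^2\le4D .$$

*Proof.* See Appendix A.

Algorithm 1 uses $\hat\mu$ to compare the maximal losses. It uses the more accurate $\hat\nu$ to decide how much exploration the Pareto regret can afford.

> **Algorithm 1: Blending with two tolerances**
>
> **Input:** $0<\rho\le\gamma$. At each stage:
>
> 1. Compute $\hat\epsilon(0)$ and $\hat\epsilon(1)$ by Definition 1, with $\hat\mu$ in place of $\mu$. Set $s=\max\{|\hat\epsilon(0)-\hat\epsilon(1)|,\gamma\}$.
> 2. If $s>\gamma$, let $f$ be the arm with the smaller $\hat\epsilon$. Otherwise, let $f$ maximize $\hat\nu$. Set $o=1-f$ and $h=\hat\nu_f-\hat\nu_o$.
> 3. Let $a$ be the point of $[\rho s/\gamma,\,s]$ closest to $h$.
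> 4. Pull $o$ with probability $p=\rho/(2a)$, and pull $f$ otherwise. Update both forecasters.

**Theorem 1 (Achievable trade-off).** Let Assumption 1 and (1) hold, and let $1\le q\le\sqrt\kappa$. With $\rho=q^{-1}\sqrt{\kappa D/T}$ and $\gamma=q\sqrt{\kappa D/T}$, Algorithm 1 satisfies
$$\mathrm{PR}\le \frac Cq\sqrt{\kappa dT\log T},\qquad \mathrm{EML}\le Cq\sqrt{\kappa dT\log T}.$$

*Proof.* See Appendix B.

For the lower bounds, arm $0$ always has context zero. Arm $1$ reads its contexts and feedback from a random sequence that does not depend on the algorithm.

**Definition 3.** A *tape* of length $N$ consists of random coefficients $\theta=(\theta_i)$, pairs $(\Psi_n,Y_n)_{n\le N}$, and a filtration $(\mathcal G_n)$ with two properties. First, $\Psi_n$ and $Y_{n-1}$ are $\mathcal G_n$-measurable. Second, $Y_n-(\theta_i\cdot\Psi_n)_i$ is $\mathcal N(0,I_m)$ and independent of $(\theta,\mathcal G_n)$.

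At position $n$, give arms $0$ and $1$ the contexts $0$ and $\Psi_n$, and let
$$G_n^+=\{\bar\epsilon(0)\ge\gamma\},\qquad G_n^-=\{\bar\epsilon(1)\ge\gamma\}.$$
The position is *open* if $\|\Psi_n\|\le1$ and both events have probability at least $1/4$ given $\mathcal G_n$. The tape is *$\gamma$-hard* if $\mathbf P(\max_i\|\theta_i\|\le1)\ge0.99$ and each position is open with probability at least $0.99$. It is *strongly $\gamma$-hard* if this holds with $G_n^-=\{\Delta(1)\ge\gamma\}$.

**Lemma 2.** Every algorithm satisfies the following.

1. If a $\gamma$-hard tape of length $N\ge2T$ exists, then $\mathrm{EML}\ge\gamma T/5$.
2. If a strongly $\gamma$-hard tape of length $N$ exists and $\mathrm{EML}\le\gamma T/20$, then $\mathrm{PR}\ge\gamma N/16$.

*Proof.* See Appendix C.

**Lemma 3.** There is a universal even integer $k_0$ with the following property. Let $k\ge k_0$ be even, with $k^2<m$ and $b:=\lceil k\sqrt{\log k}\rceil\le d/4$. Let $\ell$ and $J$ be positive integers, and set
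$$\gamma^2=\frac{\log k}{400\,\ell},\qquad M=\Big\lfloor\frac d{2b}\Big\rfloor\frac{Jk^2}2 .$$
If $3^Jd^2\gamma^2\le1$, then a $\gamma$-hard tape of length $M\ell$ exists. If also $J=1$ or $m\le d/2$, then a strongly $\gamma$-hard one exists.

*Proof.* See Appendix D.

The idea is as follows. In a block of $b$ coordinates, the tape points the context along the estimation error of a secret objective, with a secret sign. That objective then deviates from its estimate by about $\sqrt b$ standard deviations, which we scale to be of order $\gamma$. The sign decides which arm is better, and finding it takes about $(\log m)/\gamma^2$ pulls. These pulls also inform the agent about the other objectives, but halving their variances takes about $b^2/\gamma^2$ pulls. If $b^2\approx m\log m$, the tape can therefore exploit a constant fraction of the objectives in turn. It does so in about $d/b$ blocks and at $J$ scales.

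**Theorem 2 (Lower bounds).** Under Assumption 1 and (1), every algorithm satisfies

1. $\mathrm{PR}\ge c\sqrt{dT\log T}$;
2. $\mathrm{EML}\ge c\sqrt{\kappa dT\log T}$;
3. $\mathrm{PR}\cdot\mathrm{EML}\ge c\,\kappa dT$, and $\mathrm{PR}\cdot\mathrm{EML}\ge c\,\kappa dT\log T$ if $m\le d/2$.

*Proof.* See Appendix E. Part 1 follows directly from [7].

Part 2 and Theorem 1 with $q=1$ solve Problem 1. Parts 1–3 and Theorem 1 solve Problem 2 up to constants when $m\le d/2$, and up to a factor $\log T$ otherwise. Ignoring factors of $\log T$, insisting on the minimax Pareto regret raises the excess loss from $\sqrt{\kappa dT}$ to $\kappa\sqrt{dT}$.

We now return to the UCB algorithm of [5]. As in the analysis there, we let it compute its indices from the current contexts.

**Corollary 1 (Optimality of UCB blending).** Let Assumption 1 and (1) hold, with $d^2\le m\le T$. The algorithm of [5], with $\lambda=1$ and $\delta=1/(mT)$, satisfies
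$$\mathrm{PR}\le\mathrm{EML}\le Cd\sqrt T\log T.$$
Every algorithm has $\mathrm{EML}\ge cd\sqrt{T\log T}$. Every algorithm that meets the displayed bound on $\mathrm{EML}$ has $\mathrm{PR}\ge cd\sqrt T/\log T$.

*Proof.* See Appendix F.

## 4 Related work

Pareto regret is due to Drugan and Nowé [3], and Lu et al. [8] bound it by $\tilde O(d\sqrt T)$ in generalized linear models. Pareto regret never exceeds the regret in a single objective, so its minimax value cannot grow with $m$. In contrast, we show that it must grow with $m$ once the excess loss is required to be optimal.

Shang, Shao and Qian [9] minimize the largest cumulative loss across objectives. They prove an $\Omega(T^{2/3})$ lower bound with four arms and no contexts. Their benchmark is a mixture of arms, whereas ours is the better of two arms at each stage.

The closest work in technique is by Jin [6]. It shows that single-objective linear bandits with $K\le d$ adaptively chosen arms have minimax regret $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $T\ge d^2$. Two ideas that we use appear there: correlating a context with the posterior error under a hidden index, and competing with experts that repair a least-squares estimate.

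In [6], the difficulty is that one pull tests only one of many arms. The rate for two arms is $\tilde\Theta(\sqrt{dT})$, and reaching $d\sqrt T$ takes exponentially many arms. Here there are two arms, every pull reveals every objective, and $d^2$ objectives suffice to reach $d\sqrt T$. The bounds in [6] also differ by a factor $\log^{3/4}T$, whereas our bounds on $\mathrm{EML}$ match up to constants.

We also borrow several standard tools. Algorithm 1 extends the inverse-gap weighting of Abe and Long [2] and Foster and Rakhlin [4] to two scores. The balanced bets in Appendix A follow defensive forecasting [10], and the second forecaster there is least squares with a variable forgetting factor. Gaining a factor $\sqrt{\log T}$ from geometrically growing contexts goes back to Li, Wang and Zhou [7].

## 5 Conclusions and future work

Under Assumption 1 and (1), we found the minimax excess maximal loss for two controllers up to constants. We also found its trade-off with Pareto regret up to a factor $\log T$.

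Three questions remain. The first is the missing factor $\log T$ in the trade-off when $m>d/2$. The second is computational, since the forecaster in Appendix A.2 maintains infinitely many experts. The third concerns states that react to the agent's arms but not directly to the noise in its feedback. Our tape uses the past feedback, so the rate in that model may be smaller.

## 6 Broader impacts

Splitting a safety specification into many objectives has a statistical cost, and a small Pareto regret can conceal it. These are worst-case findings with unoptimized constants, and they do not predict the behavior of a particular system. Neither score certifies that a trajectory is safe.

# Appendices

## A Proof of Lemma 1

### A.1 Incremental least squares

Fix one objective, with coefficient vector $\theta$. Given $V\succ0$, an estimate $\hat\theta$ and an observation $y=\theta\cdot\Psi+\eta$, a *least-squares step* sets
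$$V^+=V+\Psi\Psi^\top,\qquad \hat\theta^+=\hat\theta+(V^+)^{-1}\Psi\,(y-\hat\theta\cdot\Psi).$$
Let $w=\|\Psi\|_{V^{-1}}$, $\omega=w^2/(1+w^2)$ and $\delta=(\hat\theta-\theta)\cdot\Psi$. Since $\Psi^\top(V^+)^{-1}\Psi=\omega$, expanding the square gives
$$\|\hat\theta^+-\theta\|_{V^+}^2-\|\hat\theta-\theta\|_V^2=\omega\eta^2+(1-\omega)(2\delta\eta-\delta^2). \tag{2}$$
The conditional mean of (2) is at most $\omega-(1-\omega)\delta^2$. Moreover, the step raises $\log\det V$ by $\log(1+w^2)\ge\omega$.

For $V_t=I+\sum_{s\le t}\Psi_s\Psi_s^\top$, we have $w_t=\|\Psi_t\|_{V_{t-1}^{-1}}\le1$ and $\log\det V_T\le d\log(1+T/d)\le D$. Thus
$$\sum_t\omega_t\le D,\qquad\sum_tw_t^2\le2D. \tag{3}$$
Let $\hat\nu$ be the resulting forecast of objective 1, started from $\hat\theta=0$. Summing (2) and using $\omega_t\le1/2$ gives $\mathbf E\sum_t\delta_t^2\le2(1+D)\le4D$.

It remains to construct two vector forecasters, with errors $CD\sqrt{m\log m}$ and $CdD$. We use the one with the smaller bound.

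### A.2 Few objectives

Fix an objective and write $\mu_t=\theta\cdot\Psi_t$. Let $r=2^{j_0}$ for an integer $j_0\ge1$. We construct forecasts with
$$\mathbf E\sum_t\big(|\hat\mu_t-\mu_t|-2rw_t\big)_+^2\le CD\,\frac{\log r}{r^2}. \tag{4}$$
Running one copy per objective and using (3) then gives
$$\mathbf E\sum_t\|\hat\mu_{t,x_t}-\mu_{t,x_t}\|_\infty^2\le16r^2D+CmD\,\frac{\log r}{r^2}.$$
Choosing $\sqrt{m\log m}\le r^2<4\sqrt{m\log m}$ yields the desired bound.

**The forecaster.** We keep a countable population of experts, each with an estimate $\hat\theta$ and a weight $W$. Initially there is one expert, with $\hat\theta=0$ and $W=1$. For a context $\psi$ at stage $t$, let
$$f=\operatorname{clip}(\hat\theta\cdot\psi),\qquad \sigma(u)=\operatorname{sign}(u)\big(|u|-r\|\psi\|_{V_{t-1}^{-1}}\big)_+ .$$
The forecast is the smallest $\hat\mu\in[-1,1]$ with $\sum W\sigma(f-\hat\mu)=0$, where the sum runs over the experts. It exists by the intermediate value theorem.

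Once $\Psi_t$ is chosen, we draw an independent uniform $U_t\in[0,1]$. We then update every expert in three steps.

1. *Bet.* Set $\lambda=\sigma(f-\hat\mu_t)/10$, evaluated at $\Psi_t$. Multiply $W$ by $\exp(\lambda(y_t-\hat\mu_t)-5\lambda^2)$.
2. *Branch.* For each $j\ge j_0$ with $U_t<4^jw_t^2$, create the two children $\hat\theta\pm2^jV_{t-1}^{-1}\Psi_t/w_t$. Each receives a fraction $16^{-j}$ of the weight. An unchanged copy keeps the rest.
3. *Learn.* Apply a least-squares step to every resulting estimate.

**The total weight is a supermartingale.** Let $u=\lambda(\mu_t-\hat\mu_t)$, so that $|u|\le2|\lambda|\le2/5$. The factor in step 1 has conditional mean at most
$$e^{u-9\lambda^2/2}\le e^{u-u^2}\le1+u.$$
By the choice of $\hat\mu_t$, we have $\sum Wu=0$. Steps 2 and 3 preserve the total weight, so its final mean is at most $1$.

**A good lineage.** We follow one line of descent, marked by a star. Let $\delta_t=(\hat\theta^*-\theta)\cdot\Psi_t$, computed before branching. Suppose that some $j\ge j_0$ satisfies
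$$2^jw_t\le|\delta_t|<2^{j+1}w_t\quad\text{and}\quad U_t<4^jw_t^2.$$
We then follow the level-$j$ child whose sign is opposite to that of $\delta_t$, and call this a *repair*. Otherwise we follow the unchanged copy.

A repair changes $\|\hat\theta^*-\theta\|_{V_{t-1}}^2$ by $4^j-2^{j+1}|\delta_t|/w_t\le-4^j$. This potential starts at most at $1$ and is nonnegative. By (2) and (3),
$$\mathbf E\sum_{\text{repairs}}4^j\le1+D\le2D. \tag{5}$$

Let $\tau_t=(|f_t^*-\mu_t|-rw_t)_+$. If $\tau_t>0$, then $|\delta_t|$ lies in the range of some level $j\ge j_0$, and $\tau_t^2\le4\min\{1,4^jw_t^2\}$. The right side is four times the conditional probability of a repair. Every repair has $4^j\ge r^2$, so (5) gives
$$\mathbf E\sum_t\tau_t^2\le8D/r^2. \tag{6}$$

Let $e^{-L}$ be the product of the branching fractions along the lineage. Since $j/4^j$ is decreasing, a repair contributes $j\log16\le4^j\,j_0\log16/r^2$ to $L$. The fraction given to children at stage $t$ is at most $2/15$, and its conditional mean is at most $2w_t^2\sum_{j\ge j_0}4^{-j}\le3w_t^2/r^2$. A stage without a repair contributes at most twice this fraction. By (3) and (5),
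$$\mathbf EL\le CD(\log r)/r^2. \tag{7}$$

**Conclusion.** The final weight of the lineage has mean at most $1$, so Jensen's inequality gives
$$\mathbf E\sum_t\big[\lambda_t^*(\mu_t-\hat\mu_t)-5(\lambda_t^*)^2\big]\le\mathbf EL.$$
Put $s_t=10|\lambda_t^*|=(|f_t^*-\hat\mu_t|-rw_t)_+$. By the triangle inequality, $\lambda_t^*(\mu_t-\hat\mu_t)\ge s_t(s_t-\tau_t)/10$. Each summand is therefore at least
$$s_t^2/20-s_t\tau_t/10\ge s_t^2/40-\tau_t^2/10.$$
By (6) and (7), $\mathbf E\sum_ts_t^2\le CD(\log r)/r^2$. Finally, $|\hat\mu_t-\mu_t|\le2rw_t+s_t+\tau_t$, which proves (4).

### A.3 Many objectives

Start from $V_0=I$ and $\hat\theta_i=0$, and forecast $\operatorname{clip}(\hat\theta_i\cdot\psi)$. At stage $t$, apply a least-squares step from $V_{t-1}$ to every $\hat\theta_i$, and then set
$$V_t=\Big(1-\frac{\omega_t}{4d}\Big)\big(V_{t-1}+\Psi_t\Psi_t^\top\big).$$
Here $w_t$ and $\omega_t$ refer to these new matrices. Each stage raises $\log\det V_t$ by at least $\omega_t/2$. Since $V_T\preceq I+\sum_t\Psi_t\Psi_t^\top$, we get $\sum_t\omega_t\le2D$.

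A $1$-subgaussian $\eta$ satisfies $\mathbf Ee^{\eta^2/4}\le\sqrt2$ and $\mathbf Ee^{(2\delta\eta-\delta^2)/4}\le1$. If $X$ denotes the right side of (2), convexity gives $\mathbf Ee^{X/4}\le1+\omega$. Define
$$F_t=\log\Big(\frac1m\sum_i\exp\big(\tfrac14\|\hat\theta_{t,i}-\theta_i\|_{V_t}^2\big)\Big)\ge0.$$
Apply Jensen's inequality to the concave power $1-\omega_t/(4d)$, and then to the logarithm. Conditionally on everything before $y_t$, the mean of $F_t$ is at most $(1-\omega_t/(4d))F_{t-1}+\omega_t$. Summing and using $F_0\le1/4$,
$$\mathbf E\sum_t\omega_tF_{t-1}\le4d\,(1/4+2D).$$
By Cauchy–Schwarz and clipping, the squared sup-norm error at stage $t$ is at most
$$\min\{4,\ 4w_t^2(F_{t-1}+\log m)\}\le8\omega_t(1+F_{t-1}+\log m).$$
The expected sum is at most $C(d+\log m)D\le CdD$. ∎

## B Proof of Theorem 1

Fix a stage and drop its index. Define
$$E_x=\|\hat\mu_x-\mu_x\|_\infty,\quad e_x=|\hat\nu_x-(\mu_x)_1|,\quad Z=2(E_0+E_1),\quad z=e_0+e_1,$$
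and let $A=pZ^2$ and $B=pz^2$. By construction, $a\ge\rho$ and
$$\frac\rho{2s}\le p\le\frac\gamma{2s}\le\frac12.$$
Each arm has probability at least $p$. Averaging over the draw of the arm $x$, we obtain $A\le8\,\mathbf EE_x^2$ and $B\le2\,\mathbf Ee_x^2$. We repeatedly use $(u-v)_+\le u^2/(4v)$ for $v>0$.

**Excess loss.** Since $|\hat\epsilon(x)-\epsilon(x)|\le Z/2$, we have $\bar\epsilon(o)\le s+Z$. If $s>\gamma$, then $\bar\epsilon(f)\le(Z-s)_+$. If $s=\gamma$, then $\bar\epsilon(f)\le\gamma+Z\le2\gamma+(Z-s)_+$. Hence
$$\mathbf E\bar\epsilon(x)\le p\Big(2s+\frac{Z^2}{4s}\Big)+2\gamma+\frac{Z^2}{4s}\le3\gamma+\frac A\rho. \tag{8}$$

**Pareto gap.** Objective 1 gives $\Delta(o)\le h_++z$ and $\Delta(f)\le(z-h)_+$. We also have $\Delta\le\bar\epsilon$. For arm $o$ there are two cases.

- If $h\le s$, then $h_+\le a$, so $p\Delta(o)\le p(a+z)\le\rho+B/(4\rho)$.
- If $h>s$, then $a=s$, so $p\Delta(o)\le p(s+Z)\le\rho+A/(4\gamma)$.

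For arm $f$, note that $h<a$ forces $a=\rho s/\gamma$ and $p=\gamma/(2s)$. There are three cases.

- If $h\ge a$, then $\Delta(f)\le z^2/(4a)=B/(2\rho)$.
- If $h<a$ and $s>\gamma$, then $\Delta(f)\le Z^2/(4s)=A/(2\gamma)$.
- If $h<a$ and $s=\gamma$, then $p=1/2$ and $h\ge0$, so $\Delta(f)\le z\le\rho+B/(2\rho)$.

In all cases,
$$\mathbf E\Delta(x)\le2\rho+B/\rho+A/\gamma. \tag{9}$$
Summing (8) and (9) over the stages and applying Lemma 1 gives
$$\mathrm{EML}\le3\gamma T+C\kappa D/\rho,\qquad \mathrm{PR}\le2\rho T+8D/\rho+C\kappa D/\gamma.$$
The theorem follows because $\rho\gamma T=\kappa D$, and because $q^2\le\kappa$ implies $D/\rho\le\rho T$. ∎

## C Proof of Lemma 2

The environment generates the tape sequentially and keeps a pointer at the first unread open position $n$. It displays the contexts $0$ and $\Psi_n$. Arm $0$ returns zero and leaves the pointer in place. Arm $1$ returns $Y_n$ and advances the pointer. Once the tape is exhausted, all contexts and feedback are zero. Conditionally on any $\theta$ with $\max_i\|\theta_i\|\le1$, this environment satisfies Assumption 1.

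Let $N_x$ count the pulls of arm $x$ before the tape is exhausted. Then $N_0+N_1\le T$ and $N_1\le N$.

The number of pulls of either arm at position $n$ is determined by $\mathcal G_n$ and the agent's independent random seed. As only open positions are visited, in expectation at least a quarter of the pulls of arm $0$ occur on $G_n^+$. Likewise, at least a quarter of the pulls of arm $1$ occur on $G_n^-$. Discarding the event $\max_i\|\theta_i\|>1$, we get
$$\mathrm{EML}\ge\gamma\big(\tfrac14\mathbf E[N_0+N_1]-0.01\,T\big), \tag{10}$$
and, for a strongly hard tape,
$$\mathrm{PR}\ge\gamma\big(\tfrac14\mathbf EN_1-0.01\,N\big). \tag{11}$$

By Markov's inequality, at least $N/2$ positions are open with probability at least $0.98$. On that event, $N_0+N_1=T$ or $N_1\ge N/2$.

If $N\ge2T$, it follows that $\mathbf E[N_0+N_1]\ge0.98\,T$, and (10) proves part 1. If $\mathrm{EML}\le\gamma T/20$, then (10) gives $\mathbf P(N_0+N_1=T)\le0.24$. Thus $\mathbf P(N_1\ge N/2)\ge0.74$, and (11) proves part 2. ∎

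## D Proof of Lemma 3

Set $\alpha=10\gamma/\sqrt b$ and $a=\ell\alpha^2=(\log k)/(4b)\le1$. Note that $\gamma\le1/d$.

### D.1 The construction

Arrange $k^2$ objectives in a $k\times k$ grid. Call the remaining objectives *auxiliary*; there is at least one. Split the coordinates into $\lfloor d/(2b)\rfloor$ blocks of size $b$ and at least $d/2$ *offset* coordinates.

On the blocks, grid objectives have independent $\mathcal N(0,1/(2d))$ coefficients, and auxiliary objectives have zero coefficients. On the offset coordinates, each objective has deterministic coefficients of squared norm at most $1/2$, specified in D.4. A chi-square tail bound gives
$$\mathbf P(\max_i\|\theta_i\|>1)\le k^2e^{-cd}. \tag{12}$$

We process the blocks one after another. Each block has $J$ *sweeps*. A sweep visits the $k$ rows in order and spends $k/2$ *phases* on each. A phase has $\ell$ positions. The tape therefore has length $M\ell$.

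We keep a *record* of disclosed variables. Let $\mathcal G_n$ be generated by the record just before $Y_n$ is added to it.

Let $\xi_i\in\mathbb R^b$ be the part of $\theta_i$ on the current block. We maintain a matrix $\Lambda$, initially $2dI_b$. Each grid objective is marked *used* or *unused*, and initially all are unused. At the start of each phase, the following invariant holds.

> Given the record $\mathcal H$, the vectors $\xi_i$ of the grid objectives are independent, with laws $\mathcal N(\bar\xi_i,\Lambda_i^{-1})$. Here $\Lambda_i=\Lambda$ for unused $i$, and $\Lambda\preceq\Lambda_i\preceq2\Lambda$ for used $i$.

Write $g_i=\Lambda^{1/2}(\xi_i-\bar\xi_i)$. For auxiliary $i$, put $\bar\xi_i=g_i=0$. The *candidates* are the unused objectives of the current row; there are at least $k/2$ of them. A phase proceeds as follows.

1. Draw independently a uniform candidate $I$, a uniform sign $S$, and $g'\sim\mathcal N(0,I_b)$. Record only $v=S(g_I+g')/\sqrt2$.
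2. Set $u=v/\|v\|$ and $\varphi=\alpha\Lambda^{1/2}u$. The context equals $\varphi$ on the current block and zero on the other blocks. Its offset part is a function of $(\mathcal H,v)$, given in D.4. Append $\ell$ positions with this context and fresh noise, recording each feedback vector.
3. Record $(I,S)$, mark $I$ as used, and replace $\Lambda$ by $\Lambda+\ell\varphi\varphi^\top$.

Once $(I,S)$ is known, $v$ is equivalent to the observation $\Lambda^{1/2}\xi_I+g'$. This adds the old $\Lambda$ to the precision of $\xi_I$. The feedback adds $\ell\varphi\varphi^\top$ to every precision. The invariant is therefore preserved.

At the end of a sweep, record $(2\Lambda-\Lambda_i)^{1/2}\xi_i$ plus fresh standard Gaussian noise, for every grid objective $i$. All precisions now equal $2\Lambda$. Double $\Lambda$ and mark all grid objectives as unused.

For the rest of the proof, fix a position $n$ and its phase. Limits are in probability as $k\to\infty$, uniformly over $n$ and all other parameters allowed in the lemma.

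### D.2 The context is small and singles out one objective

Step 3 adds $a\Lambda^{1/2}uu^\top\Lambda^{1/2}$ to $\Lambda$. This raises $\operatorname{tr}\Lambda^2$ by
$$2a\,u^\top\Lambda^2u+a^2(u^\top\Lambda u)^2\le3a\,u^\top\Lambda^2u.$$
Given $\mathcal H$, the vector $u$ is uniform on the sphere. A sweep thus multiplies $\mathbf E\operatorname{tr}\Lambda^2$ by at most $4(1+3a/b)^{k^2/2}\le4e^{3/8}<9$. Consequently,
$$\mathbf E\|\Lambda\|\le2d\sqrt b\,3^J,\qquad \mathbf E\big[b\|\varphi\|^2\big]\le100\gamma^2\,\mathbf E\|\Lambda\|\le200\sqrt b/d\to0. \tag{13}$$
Also $\mathbf E\|\bar\xi_i\|^2\le b/(2d)$. For any deterministic set $Q$ of at most $d$ objectives, Markov's inequality then gives
$$\sum_{i\in Q}(\varphi\cdot\bar\xi_i)^2\le\big(b\|\varphi\|^2\big)\cdot\frac1b\sum_{i\in Q}\|\bar\xi_i\|^2\to0. \tag{14}$$

Let $\zeta_i=u\cdot g_i$, so that
$$\varphi\cdot\xi_i=\varphi\cdot\bar\xi_i+\alpha\zeta_i.$$
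Given $(\mathcal H,I,S)$, the vector $v$ is standard Gaussian. It is independent of $g_I-g'$ and of all $g_i$ with $i\ne I$. Given $(\mathcal H,I,S,v)$, the $\zeta_i$ are therefore independent, with the following laws:

- $\zeta_I\sim\mathcal N(S\|v\|/\sqrt2,\ 1/2)$;
- $\zeta_i\sim\mathcal N(0,1)$ for the other candidates;
- every remaining $\zeta_i$ is a centered Gaussian whose variance is at most $1$ and does not depend on $(I,S)$.

Since $\|v\|/\sqrt b\to1$ and $(\log k)/b\to0$, we conclude that
$$S\alpha\zeta_I/\gamma\to5\sqrt2,\qquad\max_{i\ne I}|\alpha\zeta_i|/\gamma\to0. \tag{15}$$

### D.3 The sign stays hidden

We use the standard second-moment bound for mixtures. Condition on $(\mathcal H,v)$ with $\|v\|^2\le2b$, an event whose probability tends to $1$. The pair $(I,S)$ is still uniform, and only the candidates' feedback carries information about it.

For candidate $i$, subtract the known terms from its $\ell$ observations, sum them, and divide by $\sqrt\ell$. This gives the sufficient statistic $\sqrt a\,\zeta_i+\mathcal N(0,1)$. Its law is $p_0=\mathcal N(0,s_0^2)$ if $i\ne I$, and $p_1=\mathcal N(S\nu,s_1^2)$ if $i=I$, where
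$$s_0^2=1+a,\qquad s_1^2=1+a/2,\qquad\nu^2=a\|v\|^2/2\le\tfrac14\log k.$$
A Gaussian integral gives
$$\int\frac{p_1^2}{p_0}=\frac{s_0^2}{s_1\sqrt{2s_0^2-s_1^2}}\exp\Big(\frac{\nu^2}{2s_0^2-s_1^2}\Big)\le2k^{1/4}.$$

Fix $S$, and take as reference law the product of $p_0$ over the candidates. The likelihood ratio of the statistics is an average of at least $k/2$ terms. Under the reference law, these are independent, with mean $1$ and second moment at most $2k^{1/4}$. The chi-square divergence from the reference law is thus at most $4k^{-3/4}$.

It follows that the laws of the whole phase's feedback under $S=1$ and $S=-1$ are within total variation distance $2k^{-3/8}$. The same holds for any initial part of that feedback, so
$$\mathbf P(S=1\mid\mathcal G_n)\to1/2. \tag{16}$$

### D.4 The offsets

Let $\mu$ be the mean vector of arm $1$. Since arm $0$ has mean zero,
$$\epsilon(0)=(\max_i\mu_i)_+,\qquad\epsilon(1)=(-\min_i\mu_i)_+,\qquad\Delta(1)=(-\max_i\mu_i)_+ .$$
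We choose the offsets so that
$$\mathbf P(\|\Psi_n\|\le1)\to1\quad\text{and}\quad\mathbf P(G_n^S)\to1, \tag{17}$$
where $G_n^S$ means $G_n^+$ if $S=1$ and $G_n^-$ if $S=-1$. This suffices, because
$$\mathbf P(G_n^\pm\mid\mathcal G_n)\ge\mathbf P(S=\pm1\mid\mathcal G_n)-\mathbf P\big((G_n^S)^c\mid\mathcal G_n\big)\to1/2.$$
Together with (12), this proves the lemma for large $k_0$. All offset entries not mentioned below are zero.

**The general case.** Use one coordinate per row, one per column, and one extra coordinate. This needs $2k+1\le d/2$ coordinates. A grid objective has coefficient $1/2$ on its row and on its column. An auxiliary objective has coefficient $1/2$ on the extra coordinate.

The context has entry $1/4-4\gamma$ on the current row and $-1/4$ on the extra coordinate. For each objective $i$ of the current row, it has entry $-2\varphi\cdot\bar\xi_i$ on the column of $i$. By (13) and (14), $\|\Psi_n\|^2\to1/8$. The means are

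- $1/8-2\gamma+\alpha\zeta_i$ in the current row;
- $-1/8$ for the auxiliary objectives;
- uniformly close to $0$ in the other rows, by (12)–(14).

By (15), the following holds with probability tending to $1$. We have $\epsilon(1)=1/8$. If $S=1$, then $\epsilon(0)\ge1/8+4\gamma$. If $S=-1$, then $\epsilon(0)\le1/8-\gamma$. This proves (17), so the tape is $\gamma$-hard.

**The case $m\le d/2$.** Give each objective its own offset coordinate, with coefficient $1/2$. On that coordinate, the context has entry $-2(2\gamma+\varphi\cdot\bar\xi_i)$. Then $\|\Psi_n\|\to0$, by (13), (14) and $m\gamma^2\le1/d$. The means are $\mu_i=-2\gamma+\alpha\zeta_i$.

**The case $J=1$.** Use one offset coordinate, on which every objective has coefficient $1/2$ and the context has entry $-4\gamma$. Then $\|\Psi_n\|\to0$ and
$$\mu_i=-2\gamma+\alpha\zeta_i+\varphi\cdot\bar\xi_i.$$
We show that the last term is negligible. Jensen's inequality and a chi-square maximal inequality give
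$$\mathbf E\max_i\|\bar\xi_i\|^2\le\mathbf E\max_i\|\xi_i\|^2\le Cb/d.$$
With (13), this shows that $\|\Lambda\|\max_i\|\bar\xi_i\|^2=O(b^{3/2})$ in probability. Given $\mathcal H$, each $v\cdot\Lambda^{1/2}\bar\xi_i$ is a centered Gaussian whose variance is at most this quantity. At most $k^2$ of them are nonzero. Since $\varphi\cdot\bar\xi_i=\alpha\,v\cdot\Lambda^{1/2}\bar\xi_i/\|v\|$, we obtain, in probability,
$$\max_i|\varphi\cdot\bar\xi_i|/\gamma=O\big(b^{-1/4}\sqrt{\log k}\big)\to0.$$

In each of the last two cases, (15) shows that the following holds with probability tending to $1$. Every $\mu_i$ with $i\ne I$ lies in $[-3\gamma,-\gamma]$. If $S=1$, then $\mu_I\ge4\gamma$, so $\bar\epsilon(0)\ge\gamma$. If $S=-1$, then $\mu_I\le-\gamma$, so $\Delta(1)\ge\gamma$. This proves (17) in its strong form. ∎

## E Proof of Theorem 2

**Part 1.** We use Theorem 2 of [7] with two arms. It states that single-objective linear contextual bandits have minimax expected regret $\Omega(\sqrt{dT\log(T/d)})$ for $T\ge d\ge2$, with coefficients and contexts in the unit ball and $1$-subgaussian noise. Copy the single objective and its feedback $m$ times. The Pareto gap then equals the ordinary gap, and $\log(T/d)\ge\frac56\log T$.

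If $m\le k_0^2$, then $\kappa$ is bounded, and parts 2 and 3 follow from part 1 and $\mathrm{EML}\ge\mathrm{PR}$.

Otherwise, let $k$ be the largest even integer with $k^2<m$ and $b=\lceil k\sqrt{\log k}\rceil\le d/4$. For large $d_0$ we have $k\ge k_0$, and maximality gives $b\ge c\kappa$. The number $M$ in Lemma 3 satisfies
$$Jdb/16\le M\log k\le Jdb/4. \tag{18}$$
Let $J_*=\lfloor(\log T)/30\rfloor$. Then $J_*\ge c\log T$ and $3^{J_*}\le T^{1/25}$.

**Part 2.** Take $J=J_*$ and $\ell=\lceil2T/M\rceil$. Since $M\le Jd^2\le T$, we have $\ell\le3T/M$. By (18),
$$cJdb/T\le\gamma^2\le Jd^2/T.$$
Hence $3^Jd^2\gamma^2\le J\,T^{1/25-1/3}\le1$. Lemmas 3 and 2 give
$$\mathrm{EML}\ge\gamma T/5\ge c\sqrt{\kappa dT\log T}.$$

**Part 3.** Suppose first that $\mathrm{EML}>T^{4/5}$. By (1),
$$\kappa\sqrt{DT}\le T^{3/4}\sqrt{\log T}\le T^{4/5},$$
so part 1 gives $\mathrm{PR}\cdot\mathrm{EML}\ge c\kappa DT$.

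Now let $\mathrm{EML}\le T^{4/5}$, and recall that $\mathrm{EML}>0$. Take $J=J_*$ if $m\le d/2$, and $J=1$ otherwise. Let $\ell$ be the largest integer for which $\gamma\ge20\,\mathrm{EML}/T$. It exists because $\ell=1$ qualifies for large $T$. By maximality, $\gamma\le30\,\mathrm{EML}/T$, so for large $d_0$,
$$3^Jd^2\gamma^2\le900\,T^{1/25+1/3-2/5}\le1.$$
Lemma 3 provides a strongly $\gamma$-hard tape. By Lemma 2 and (18),
$$\mathrm{PR}\ge\frac{\gamma M\ell}{16}=\frac{M\log k}{6400\,\gamma}\ge\frac{cJ\kappa dT}{\mathrm{EML}}.\qquad∎$$

## F Proof of Corollary 1

Let $V_t$ be as in Appendix A.1, and let $w_t(x)=\|\psi_t(x)\|_{V_{t-1}^{-1}}$. By Theorem 2 of [1], with probability at least $1-\delta$, the ridge estimate of a given objective satisfies
$$\|\hat\theta_t-\theta\|_{V_t}\le\beta_t:=1+\sqrt{d\log((1+t)/\delta)}\quad\text{for all }t.$$
Take a union bound over the objectives. With probability at least $1-1/T$, every UCB index of every arm $x$ exceeds its true mean by an amount in $[0,2\beta_Tw_t(x)]$.

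Let $\hat\epsilon_t$ be the maximal loss computed from these indices. The algorithm picks $x_t$ with $\hat\epsilon_t(x_t)\le\hat\epsilon_t(1-x_t)$. On the event above,
$$\epsilon_t(x_t)\le\hat\epsilon_t(x_t)+2\beta_Tw_t(x_t),\qquad\hat\epsilon_t(1-x_t)\le\epsilon_t(1-x_t)+2\beta_Tw_t(x_t).$$
Hence $\bar\epsilon_t(x_t)\le4\beta_Tw_t(x_t)$. By (3), Cauchy–Schwarz and $m\le T$,
$$\mathrm{EML}\le4\beta_T\sqrt{2DT}+2\le Cd\sqrt T\log T.$$
Since $m\ge d^2$ gives $\kappa=d$, the remaining claims follow from parts 2 and 3 of Theorem 2. ∎
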